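# Optimal No-Forgetting Guarantees for SPCA-Based Continual Learning: A Finite-Sample Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Tiomoko and Wang (2023) showed that optimized labels prevent forgetting in continual learning based on supervised principal component analysis (SPCA). Their theorem concerns labels computed from the true distribution, a fixed number of tasks and a limiting error formula. We choose the labels from the data and work in finite dimension $d$. With probability $1-\eta$, the error of the trained classifier on an old task does not increase at any step of an infinite task stream. After $t$ tasks, and for every $k$, it exceeds the error of the best labels using $k$ other tasks by at most a constant times
$$\frac{k\log(et/k)+\log(1/\eta)}{d}.$$
This holds when the two classes of the old task share a covariance. For unequal covariances the rate is the square root of this quantity. Matching lower bounds show that both rates are optimal. The algorithm stores only means and covariances. The results cover the Gaussian error formula for concentrated data, and hence the true error for Gaussian data. A counterexample shows that, with this memory, they cannot extend to the true error of all concentrated data.

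## 1 Introduction

**Continual learning with SPCA.** A continual learner receives tasks one at a time and cannot revisit their samples. New tasks should improve old ones when possible (*plasticity*) and should never damage them (*stability*). In the method of Yang et al. (2023), a classifier is a linear combination of empirical class means, whose coefficients are called labels. Their Theorem 1 gives a Gaussian formula for its limiting error. Their Theorem 2 states that the minimum of this formula over the labels cannot increase when a task is added.

**Challenges.** That theorem is proved by giving the new task zero labels, so the minimum is taken over a growing set. An actual learner does not know the function being minimized. Every new task adds labels to estimate, while the old task supplies no fresh samples. The theorem therefore leaves open whether a trained classifier can avoid forgetting, and at what cost.

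**State of the art.** Analyses of label optimization are asymptotic and keep the number of tasks fixed. Aggregation methods combine many predictors at a fast rate, but their guarantees allow the risk to rise when a predictor is added. Accepting a predictor only after a significant validation gain prevents such rises, but in general loses the square root of the fast rate. We know of no earlier result that obtains both properties along a stream of tasks.

**Contributions of the paper.**

- Theorem 1 proves no forgetting for data-driven labels, in finite dimension and simultaneously at all times. It also bounds the excess over the best labels in hindsight. The other tasks may have arbitrary distributions.
- Theorem 2 shows that this excess is optimal in $d$, $t$, $k$ and $\eta$, even among learners with unlimited memory. In particular, it determines the price of stability.
- Proposition 1 shows that concentration alone does not give a guarantee on the true error, even for the oracle labels of Yang et al.

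The main new tool is an aggregation rule whose true performance is monotone as candidates arrive (Lemma 2).

**Outlines.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and the theorems, and Section 5 derives consequences. Complete proofs are in the Appendix.

**Notations.** A superscript $j\in\{1,2\}$ is a class index. The standard normal density and upper tail are $\varphi$ and $Q$. For a symmetric bilinear form $q$ we write $q(h)=q(h,h)$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the constant $K$ introduced below.

## 2 Related works

### 2.1 Label optimization

Tiomoko et al. (2023) optimize SPCA labels for multi-task learning. Nguyen & Couillet (2023) compute the limiting Bayes risk of multi-task Gaussian mixtures. Léger & Couillet (2024) treat semi-supervised data, and Zhang et al. (2026) study transfer for discriminant analysis. These results are asymptotic. Blanchard et al. (2024) give finite-sample risk bounds for data-driven convex combinations of many empirical means, without addressing monotonicity along a stream. Yaakoubi et al. (2026) show that concentrated data can produce non-Gaussian scores, the phenomenon behind our Proposition 1.

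### 2.2 Monotone learning

Updating only after a significant improvement is the idea of the Ladder (Blum & Hardt, 2015) and of the monotone learners of Viering et al. (2020) and Mhammedi (2021). Mhammedi obtains fast rates under a Bernstein condition. Bousquet et al. (2022) obtain monotonicity in expectation, and Corollary 1 borrows their device of adding a decreasing amount of noise. These monotone learners receive more and more samples of one problem. In our setting the sample is fixed and the set of candidates grows.

### 2.3 On aggregation

By convexity, a mixture of two distant predictors with similar risks beats both. This principle underlies optimal aggregation (Audibert, 2007; Lecué & Mendelson, 2009; Dai et al., 2012), and we use it too. Aggregation over sparsity patterns appears in Rigollet & Tsybakov (2011), and the packing argument for the term $k\log(et/k)$ is standard (Raskutti et al., 2011). Our additional difficulty is to certify every update against a current classifier that already depends on the validation data.

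## 3 Preliminaries

### 3.1 Continual learning framework

Tasks are binary. As in Theorem 2 of Yang et al., each task has its own label vector. We follow one *target* task and number it 1. This loses no generality, since earlier tasks can be processed from their stored means immediately after it.

The target sample consists of independent points, $n_j$ of them from class $j$, which has mean $\mu^j$ and covariance $\Sigma^j$. The data of tasks $2,3,\dots$ are independent of this sample and otherwise arbitrary.

A classifier $(w,\gamma)$ predicts class 1 when $w^\top x>\gamma$. Its error is
$$\mathcal E(w,\gamma)=\frac12Q\!\left(\frac{w^\top\mu^1-\gamma}{\sqrt{w^\top\Sigma^1w}}\right)+\frac12Q\!\left(\frac{\gamma-w^\top\mu^2}{\sqrt{w^\top\Sigma^2w}}\right),\tag{1}$$
with $\mathcal E(0,\gamma)=1/2$. This is the Gaussian error formula of Yang et al., evaluated at the trained classifier. For Gaussian classes it equals the *true error*, meaning the balanced misclassification probability given the training data.

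### 3.2 SPCA classifiers and assumptions

An SPCA classifier takes $w$ to be a label-weighted sum of the empirical class means seen so far. As the labels vary, $w$ ranges over the span of these means. Let $\hat\mu^1,\hat\mu^2$ be the empirical means of the full target sample. For a subspace $V$, put
$$\mathcal E^\star(V)=\inf\{\mathcal E(w,\gamma):w\in V+\operatorname{span}(\hat\mu^1,\hat\mu^2),\ \gamma\in\mathbb R\}.$$
Let $\mathcal E^\star_{t,k}$ be the minimum of $\mathcal E^\star(V)$ over the spans $V$ of the empirical means of at most $k$ tasks among $2,\dots,t$.

This benchmark sees both the true distribution and the realized sample. On every sample, $\mathcal E^\star_{t,t}$ is therefore at most the error (1) of the oracle labels of Yang et al.

**Assumption 1 (Concentration).** *There is $K\ge1$ such that a point $x$ of either target class satisfies $\mathbb E\,e^{\lambda(\phi(x)-\mathbb E\phi(x))}\le e^{K\lambda^2/2}$ for all $\lambda\in\mathbb R$ and all 1-Lipschitz $\phi$.*

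Up to constants, this is Assumption 1 of Yang et al. It implies $\Sigma^j\preceq KI$.

**Assumption 2 (Non-degenerate target).** *We have $n_j\ge d/K$, $\Sigma^j\succeq I/K$, $\|\mu^j\|\le K$ and $\|\mu^1-\mu^2\|\ge1/K$.*

The first condition replaces their asymptotic regime. The other three are additional, and keep the signal and the noise at constant order. The learner knows $K$. For convenience, $n_1$ and $n_2$ are multiples of six.

## 4 Theoretical analysis and optimization framework

### 4.1 Estimating the score statistics

The classifier must use the whole target sample, since withholding a constant fraction can cost a constant amount of error when $n_j\asymp d$. We therefore split the sample only to estimate score statistics.

Divide each class into six equal folds, with empirical means $\hat\mu^j_{(i)}$ and covariances $\hat\Sigma^j_{(i)}$, normalized by the fold size. Let $\hat M_i=[\hat\mu^1_{(i)},\hat\mu^2_{(i)}]$. For $h=(v,a)\in\mathbb R^d\times\mathbb R^2$ and $L=6$, set
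$$w_i(h)=v+\hat M_ia,\qquad w(h)=\frac1L\sum_{i=1}^Lw_i(h).$$
Thus $w(h)=v+a_1\hat\mu^1+a_2\hat\mu^2$. The statistics we need are
$$m^j(h)=w(h)^\top\mu^j,\qquad q^j(h,h')=w(h)^\top\Sigma^jw(h').$$
We estimate them by
$$\hat m^j(h)=w_1(h)^\top\hat\mu^j_{(3)},\qquad \hat q^j(h)=w_1(h)^\top\hat\Sigma^j_{(3)}\Big(\tfrac1Lw_1(h)+\big(1-\tfrac1L\big)w_2(h)\Big),\tag{2}$$
and define $\hat q^j(h,h')$ by polarization. Splitting to remove the bias of inner products is also used by Yang et al. The weights in (2) reproduce the noise level of the full means.

We call (2) the *first estimates*. They use only folds 1–3. Now put
$$T(v,a)=\big(v+\tfrac16(\hat M_1+\hat M_2+\hat M_3)a,\ a/2\big),$$
so that $w(h)=\frac13\sum_{i=4}^6w_i(Th)$. The *second estimates* are given by (2) with $L=3$ and folds 4–6 in place of 1–3, evaluated at $Th$. The target task is thus stored as twelve means and four covariance matrices.

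Write
$$b=\frac{m^1-m^2}2,\qquad q=\frac{q^1+q^2}2,\qquad\|h\|_q=\sqrt{q(h)},\qquad\rho(h)=\frac{b(h)}{\|h\|_q},$$
and define $\hat b,\hat q$ likewise. Then $|\rho|\le R:=K^{3/2}$. The vector $h_0=(0,(1,-1))$ represents the plain difference of means.

We call the estimates *$\epsilon$-accurate* on a subspace if $q$ is positive definite there and, for all $h,h'$ in it and both $j$,
$$|\hat m^j(h)-m^j(h)|\le\epsilon\|h\|_q,\qquad|\hat q^j(h,h')-q^j(h,h')|\le\epsilon\|h\|_q\|h'\|_q.$$

**Lemma 1.** *There are $C_0$ and $\rho_0\in(0,1]$, depending only on $K$, with the following property. Let $L\in\{3,6\}$, let $V$ be a deterministic subspace, and let $\ell\ge1$. Suppose $\epsilon=C_0\sqrt{(\dim V+\ell)/d}\le1$. Then, with probability at least $1-e^{-\ell}$, the estimates (2) are $\epsilon$-accurate on $V\times\mathbb R^2$ and $\rho(h_0)\ge\rho_0$.*

### 4.2 Optimization framework

Fix
$$B=1+6R,\qquad A=\max\{7680B/\rho_0,\ 2/\varphi(R),\ K^2\},\qquad c_*=1/(2A).$$

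**The filter.** The filter receives candidates $h_1,h_2,\dots$ with levels $0<\epsilon_1\le\epsilon_2\le\dots$. It rescales each candidate, and $h_0$, to have $\hat q=1$. It maintains a current vector $f$ and an *anchor* $\bar h$, both initially $h_0$. On receiving $h$ at level $\epsilon$, it computes
$$r=A\epsilon,\qquad D=\sqrt{\hat q(h-\bar h)},\qquad\Gamma=\hat b(h-f),\qquad U=B\epsilon(2D+r),$$
and executes the first applicable rule.

1. **Jump.** If $\Gamma\ge2U$, set $f=\bar h=h$.
2. **Stay.** If $\Gamma\le-2U$ or $D\le20r$, change nothing.
3. **Mix.** Put $g=h+\frac r{20D}(f-h)$, then set $f=g/\sqrt{\hat q(g)}$ and $\bar h=h$.

Let $f_t$ be the current vector after step $t$.

**Lemma 2 (Monotone aggregation).** *Suppose that $\rho(h_0)\ge\rho_0$, that $\epsilon_t\le c_*$, and that the estimates are $\epsilon_t$-accurate on the span of any four or fewer of $h_0,\dots,h_t$. Then steps $1,\dots,t$ are well defined, and:*

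1. *either $f_t=f_{t-1}$ or $\rho(f_t)\ge\rho(f_{t-1})+A\epsilon_t^2$;*
2. *$\rho(f_t)\ge\rho(h_t)-C\epsilon_t^2$;*
3. *for $f\in\{f_{t-1},f_t\}$, we have $\|f\|_q\ge0.97$ and $|\hat m^j(f)-m^j(f)|\le2\epsilon_t$.*

*Proof-sketch.* Mixing occurs when the two vectors are statistically tied but far apart. Renormalizing the mixture gains order $rD$, which exceeds the uncertainty of order $\epsilon D$. Although $f$ may involve every past candidate, it stays within $r$ of its anchor in a norm that controls estimation error. Errors therefore do not accumulate. The full proof is in Appendix B.1.

**The algorithm.** At time $t$, take any finite list of subspaces $V_{t,1},V_{t,2},\dots$ of the span of the empirical means of tasks $2,\dots,t$. The list may depend on those tasks, but not on the target sample. For $\eta\in(0,1)$, put
$$p_{t,i}=\dim V_{t,i}+\log\frac{e\,i\,t}\eta,\qquad\epsilon_{t,i}=3C_0\sqrt{\frac{p_{t,i}}d},\qquad\epsilon_t=3C_0\sqrt{\frac{\log(et/\eta)}d}.$$
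Discard the indices with $\epsilon_{t,i}>c_*$. If $\epsilon_t>c_*$, keep the previous classifier. Otherwise proceed as follows.

*Version 1, for $\Sigma^1=\Sigma^2$.*

- **Proposal, using the first estimates.** Let $h_{t,i}$ maximize $2\hat b-\hat q$ on $V_{t,i}\times\mathbb R^2$. Feed these vectors to a new filter at levels $\epsilon_{t,i}$, in increasing order of level. Call its final output $h_t$.
- **Update, using the second estimates.** Feed $h_t$ at level $\epsilon_t$ to a filter that persists across tasks. With its output $f_t$, use the direction $w(f_t)$ and the threshold $\frac12(\hat m^1+\hat m^2)(f_t)$.

*Version 2, for arbitrary covariances.* Let $\hat{\mathcal E}(h,\gamma)$ be (1) with the statistics replaced by their estimates, and let $C_1$ be the constant in (9).

- **Proposal, using the first estimates.** Let $(h_t,\gamma_t)$ minimize $\hat{\mathcal E}(h,\gamma)+C_1\epsilon_{t,i}$, to within $1/d$, over $i$, nonzero $h\in V_{t,i}\times\mathbb R^2$ and $\gamma$.
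- **Update, using the second estimates.** Adopt the proposal if it lowers $\hat{\mathcal E}$ by at least $2C_1\epsilon_t$.

Both versions start from $h_0$ with the threshold rule of Version 1. If no index remains or the proposal is undefined, they propose $h_0$, with threshold zero in Version 2. An undefined update is skipped. Every output is an SPCA classifier, and we denote its error at time $t$ by $\mathcal E_t$. Finally, put
$$\psi_{t,k}=\min\left\{1,\frac{k\log(et/k)+\log(1/\eta)}d\right\}.$$

**Theorem 1 (On catastrophic forgetting).** *Let Assumptions 1–2 hold. Set $\alpha=1$ for Version 1 with $\Sigma^1=\Sigma^2$, and $\alpha=1/2$ for Version 2. With probability at least $1-\eta$, simultaneously for all $t\ge1$,*
$$\mathcal E_{t+1}\le\mathcal E_t\qquad\text{and}\qquad\mathcal E_t\le\min_i\big\{\mathcal E^\star(V_{t,i})+C(p_{t,i}/d)^\alpha\big\}.\tag{3}$$
*In particular, if the list consists of the spans of all subsets of the other tasks, ordered by subset size, then*
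$$\mathcal E_t\le\min_{1\le k\le t}\big\{\mathcal E^\star_{t,k}+C\psi_{t,k}^\alpha\big\}.\tag{4}$$

The first inequality in (3) has no slack. If every task satisfies the assumptions, using $\eta/(2\tau^2)$ for task $\tau$ gives the result for all tasks at once, with a larger $C$.

### 4.3 On optimality

**Theorem 2 (On the stability-plasticity dilemma).** *There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $n_1=n_2\in[d,2d]$, $t\ge3$, $1\le k<t$ and $0<\eta\le1/4$. Consider the instances whose target is Gaussian and satisfies Assumptions 1–2 with $K=5$, either with equal covariances ($\alpha=1$) or without this restriction ($\alpha=1/2$).*

*Let a possibly randomized learner output affine classifiers, using all the data seen so far. Suppose that on every such instance*
$$\mathbb P(\mathcal E_{s+1}>\mathcal E_s)\le\eta\quad(s<t),\qquad\mathbb P(\mathcal E_s\le\mathcal E^\star_{s,k}+\Delta)\ge0.9\quad(s\le t).$$
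*Then $\Delta\ge c\,\psi_{t,k}^\alpha$.*

Accuracy is required only with probability $0.9$, so the term $\log(1/\eta)$ is forced by stability. Letting $\eta\to0$ shows that a learner which almost surely never forgets has a constant worst-case excess error, already with three tasks.

### 4.4 On non-Gaussian data

Consider two tasks with $d$ samples per class, and fix a unit vector $e_1$. The target classes are $\pm(1.7+Y)e_1+g$, where $g\sim\mathcal N(0,I-e_1e_1^\top)$ is independent of $Y$. The classes of task 2 are $\mathcal N(\pm100e_1,I)$.

In the *Gaussian instance*, $Y\sim\mathcal N(0,1)$. In the *non-Gaussian instance*,
$$Y\sim\tfrac12\mathcal N(0,1)+\tfrac13\delta_0+\tfrac1{12}\delta_{\sqrt3}+\tfrac1{12}\delta_{-\sqrt3}.$$

**Proposition 1.** *Both instances satisfy Assumptions 1–2 with an absolute $K$. Let a learner output SPCA classifiers and access the target only through its fold means and covariances. Suppose that on the Gaussian instance $\mathcal E_t-\mathcal E^\star_{t,t}\to0$ in probability as $d\to\infty$, for $t=1,2$. Then on the non-Gaussian instance, with probability tending to one, its true error is below $0.08$ at $t=1$ and above $0.10$ at $t=2$.*

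The proposition applies to the oracle labels of Yang et al., which are the same in both instances. Hence their Gaussian limit needs more than concentration, and under their assumptions their no-forgetting theorem is a statement about the Gaussian formula only.

## 5 Applications

### 5.1 On the choice of the list

With the full span as the only subspace, Version 1 solves one linear system of size at most $2t$ per step. Its excess error is $O((t+\log(1/\eta))/d)$. For fixed $\eta$ it therefore matches the oracle labels, without forgetting, whenever $t=o(d)$.

With the list of all subsets, fixed $k$ and fixed $\eta$, the excess in (4) vanishes for $t=e^{o(d)}$. This list is exponentially long. Restricting it to subsets of size at most $k_0$ gives polynomial time for fixed $k_0$ and preserves (4) for $k\le k_0$.

### 5.2 No forgetting in expectation

**Corollary 1.** *Let Assumptions 1–2 hold, with $\Sigma^1=\Sigma^2$ and $d\ge d_0(K)$. Run Version 1 with all subsets and $\eta=1/d$. At time $t$, replace each prediction by a fair coin with probability $\pi_t=C_2/(dt)$, for a suitable $C_2=C_2(K)$. The resulting errors $\mathcal E'_t=(1-\pi_t)\mathcal E_t+\pi_t/2$ satisfy, for all $1\le k\le t$,*
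$$\mathbb E\mathcal E'_{t+1}\le\mathbb E\mathcal E'_t,\qquad\mathbb E\mathcal E'_t\le\mathbb E\mathcal E^\star_{t,k}+C\,\frac{k\log(et/k)+\log d}d.$$

## 6 Concluding remarks

Labels learned from finite data can prevent forgetting along an unbounded stream. The optimal excess error is of order $\psi_{t,k}$ for a shared class covariance and $\sqrt{\psi_{t,k}}$ in general. Our constants are conservative and require knowledge of $K$, so practical calibration remains to be studied. We have also not treated a single classifier shared by several tasks.

## References

J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

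O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. *COLT*, 2022.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 2012.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

G. Lecué and S. Mendelson. Aggregation via empirical risk minimization. *Probability Theory and Related Fields*, 2009.

V. Léger and R. Couillet. A large dimensional analysis of multi-task semi-supervised learning. arXiv:2402.13646, 2024.

Z. Mhammedi. Risk-monotonicity in statistical learning. *NeurIPS*, 2021.

M.-T. Nguyen and R. Couillet. Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. *AISTATS*, 2023.

G. Raskutti, M. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 2011.

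P. Rigollet and A. Tsybakov. Exponential screening and optimal rates of sparse estimation. *Annals of Statistics*, 2011.

M. Tiomoko, R. Couillet, and F. Pascal. PCA-based multi-task learning: A random matrix approach. *ICML*, 2023.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

T. Viering, A. Mey, and M. Loog. Making learners (more) monotone. *IDA*, 2020.

C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

C. Yang, M. Tiomoko, and Z. Wang. Optimizing SPCA-based continual learning: A theoretical approach. *ICLR*, 2023.

Y. Zhang, Y. Fan, W. Luo, and J. Hu. Transfer learning for linear discriminant analysis with a shared classification signal. arXiv:2607.06936, 2026.

# Appendix

Section A proves the estimation lemma. Section B proves the upper bounds, Section C the lower bounds, and Section D the counterexample.

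## A Derivation of Lemma 1

Put $\nu=\sqrt{(\dim V+\ell)/d}\le1/C_0$, $W=V+\operatorname{span}(\mu^1,\mu^2)$ and $N_j=n_j/6$. Define the independent centered vectors
$$\xi_i^j=\sqrt{N_j/d}\,(\hat\mu^j_{(i)}-\mu^j),$$
which have covariance $\Sigma^j/d$. A 1-Lipschitz function of $\xi_i^j$ is $(N_jd)^{-1/2}$-Lipschitz in each of $N_j$ samples. Applying Assumption 1 to each increment of its Doob martingale shows that it is sub-Gaussian with variance proxy $K/d$.

Below is a bounded number of estimates, in which $P$ denotes orthogonal projection. For large $C$, they hold together with probability at least $1-e^{-\ell}$.

**(a)** $\|P_WS\xi_i^j\|\le C\nu$ for $S\in\{I,\Sigma^1,\Sigma^2\}$.

Indeed, this is a $K$-Lipschitz function of $\xi_i^j$ with second moment at most $K^3\dim W/d$.

**(b)** With $s_{jl}=\operatorname{tr}(\Sigma^j\Sigma^l)/d\in[K^{-2},K^2]$,
$$\big|(\xi_i^j)^\top\Sigma^l\xi_{i'}^{j'}-s_{jl}\mathbf 1_{(i,j)=(i',j')}\big|\le C\nu.$$

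For equal indices, $\|(\Sigma^l)^{1/2}\xi_i^j\|$ has second moment $s_{jl}$ and variance proxy $K^2/d$. It is therefore within $C\nu$ of $\sqrt{s_{jl}}$, which also gives $\|\xi_i^j\|\le C$. For different indices, condition on one vector and use the sub-Gaussian bound for a linear function of the other.

**(c)** With $W'=W+\operatorname{span}\{\xi_i^j:i,j\in\{1,2\}\}$,
$$\|P_{W'}(\hat\mu^l_{(3)}-\mu^l)\|\le C\nu,\qquad\|P_{W'}(\hat\Sigma^l_{(3)}-\Sigma^l)P_{W'}\|\le C\nu.$$

Condition on folds 1 and 2, which fixes $W'$, a space of dimension at most $\dim V+6$. The first bound follows as in (a), since $N_l\ge d/(6K)$. For the second, we use the following standard fact (Vershynin, 2018, Theorem 4.6.1, after whitening). The empirical second-moment matrix of $N$ independent centered sub-Gaussian vectors in dimension $p$ is within $C(\sqrt{(p+y)/N}+(p+y)/N)$ of its expectation, with probability at least $1-2e^{-y}$. Centering at the empirical mean changes this matrix by $O(\nu^2)$.

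Now let $h=(v,a)\in V\times\mathbb R^2$, and put
$$\bar w=v+\sum_ja_j\mu^j\in W,\qquad\tilde a_j=a_j\sqrt{d/N_j},\qquad|h|=\|\bar w\|+\|\tilde a\|.$$
Then $w_i(h)=\bar w+\sum_j\tilde a_j\xi_i^j$ and $\|w_i(h)\|\le C|h|$. By (a) and (b),
$$w_i(h)^\top\mu^l=\bar w^\top\mu^l+O(\nu|h|),$$
$$w_i(h)^\top\Sigma^lw_{i'}(h')=\bar w^\top\Sigma^l\bar w'+\mathbf 1_{i=i'}\sum_js_{jl}\tilde a_j\tilde a'_j+O(\nu|h||h'|).$$
Average these identities over the folds, and apply (c) to $w_1,w_2\in W'$. We find that $m^l(h)$ and $\hat m^l(h)$ both equal $\bar w^\top\mu^l+O(\nu|h|)$. Likewise, $q^l(h,h')$ and $\hat q^l(h,h')$ both equal
$$\bar w^\top\Sigma^l\bar w'+\frac1L\sum_js_{jl}\tilde a_j\tilde a'_j+O(\nu|h||h'|).$$
For $h=h'$ the main term is at least $c|h|^2$. For large $C_0$ we thus have $\|h\|_q\asymp|h|$, and accuracy follows.

Finally, $|h_0|\le C$ and $b(h_0)=\frac12\|\mu^1-\mu^2\|^2+O(\nu)\ge c$. Hence $\rho(h_0)\ge\rho_0$. ∎

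## B Derivation of the upper bounds

### B.1 Proof of Lemma 2

Write $\epsilon=\epsilon_t\le c_*\le1/100$. On the span of the candidates, define
$$\|g\|_*=\inf\Big\{\sum_l\|g_l\|_q:\ g=\sum_lg_l,\ \text{each }g_l\text{ in the span of two of }h_0,\dots,h_t\Big\}.$$
The triangle inequality gives $\|g\|_q\le\|g\|_*$, with equality on the span of two candidates. By linearity and accuracy,
$$|(\hat m^j-m^j)(g)|\le\epsilon\|g\|_*,\qquad|(\hat q-q)(g,g')|\le\epsilon\|g\|_*\|g'\|_*.\tag{5}$$
The first bound also holds for $\hat b-b$, and the second gives $|\hat q(g,g')|\le2\|g\|_*\|g'\|_*$. On the span of two candidates, $\hat q$ is positive definite and $\|g\|_*\le1.01\sqrt{\hat q(g)}$.

**Step 1: invariants.** We show that after each step $s\le t$,
$$\hat q(f)=1,\qquad\|f-\bar h\|_*\le A\epsilon_s,\qquad\hat b(f)\ge\rho_0/2.\tag{6}$$
Since $A\epsilon_s\le1/2$, these imply $\|f\|_*\le2$.

Initially $f=\bar h=h_0$ and $\hat b(h_0)\ge(\rho_0-\epsilon)\|h_0\|_q\ge\rho_0/2$. A jump preserves (6) because $\Gamma\ge0$. Staying preserves it because the levels are nondecreasing.

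At any step $s$, with $r=A\epsilon_s$, we have $D\le2$, $\|h-\bar h\|_*\le2D$ and $\|h-f\|_*\le2D+r$. Suppose the filter mixes, so that $D>20r$ and $|\Gamma|<2U\le6B\epsilon_sD$. Expanding $h-f=(h-\bar h)-(f-\bar h)$ gives
$$|\hat q(h-f)-D^2|\le8Dr+2r^2\le D^2/2.$$
With $\theta=r/(20D)$, we obtain $\hat q(g)=1-\omega$, where
$$\omega=\theta(1-\theta)\hat q(h-f)\in[rD/80,\ rD/10].$$
In particular $\omega\le r/5\le1/10$. So the new vector $f'=g/\sqrt{1-\omega}$ is defined, and $1+\omega/2\le(1-\omega)^{-1/2}\le1+\omega$. Since $\|g\|_*\le2$,
$$\|f'-h\|_*\le\theta(2D+r)+2\omega\le\tfrac3{20}r+\tfrac25r\le r.$$
Also,
$$\hat b(g)\ge\max\{\hat b(f),\hat b(h)\}-6B\epsilon_sD\ge\rho_0/2-12Bc_*\ge\rho_0/4.$$
Normalization therefore increases $\hat b$ by at least $\rho_0rD/640\ge12B\epsilon_sD$. Hence
$$\hat b(f')\ge\max\{\hat b(f),\hat b(h)\}+6B\epsilon_sD.\tag{7}$$
This proves (6).

**Step 2: comparing two vectors.** Let $\hat q(f)=\hat q(f')=1$ and $\|f\|_*,\|f'\|_*\le2$. By (5), $q(f)$ and $q(f')$ are within $4\epsilon$ of 1. Together with (5) and (6), this proves part 3 of the lemma. Moreover,
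$$|q(f)-q(f')|=|(q-\hat q)(f-f',f+f')|\le4\epsilon\|f-f'\|_*.$$
Now use the identity
$$\rho(f')-\rho(f)=\frac{b(f'-f)}{\|f'\|_q}+\rho(f)\,\frac{\|f\|_q-\|f'\|_q}{\|f'\|_q}.$$
Since $|1/\|f'\|_q-1|\le3\epsilon$, the first term is within $(1+3R)\epsilon\|f'-f\|_*$ of $\hat b(f'-f)$. The second is at most $3R\epsilon\|f'-f\|_*$ in absolute value. Thus
$$|\rho(f')-\rho(f)-\hat b(f'-f)|\le B\epsilon\|f'-f\|_*.\tag{8}$$

**Step 3: the last update.** Let $f=f_{t-1}$ and $h=h_t$. By (8), $|\rho(h)-\rho(f)-\Gamma|\le U$.

- If the filter jumps, then $f_t=h$ and $\rho(h)-\rho(f)\ge U\ge A\epsilon^2$.
- If it stays because $\Gamma\le-2U$, then $\rho(h)\le\rho(f)$.
- If it stays because $D\le20r$, then $\rho(h)-\rho(f)\le3U\le123AB\epsilon^2$.
- If it mixes, then $f_t$ is within $3D$ of both $f$ and $h$ in $\|\cdot\|_*$. By (7) and (8), $\rho(f_t)\ge\max\{\rho(f),\rho(h)\}+3B\epsilon D$, and $3B\epsilon D\ge A\epsilon^2$.

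Parts 1 and 2 hold in every case. ∎

### B.2 Proof of Theorem 1

Condition on the other tasks. If $\epsilon_t>c_*$, the classifier is unchanged at time $t$. If $\epsilon_{t,i}>c_*$, the bound in (3) for index $i$ is trivial for large $C$. Since $\epsilon_{t,i}\ge\epsilon_t$, we may assume $\epsilon_t\le c_*$ and consider only retained indices.

**The good event.** Let $G_t$ be the intersection of three events.

1. For all retained $i_1,\dots,i_4$, the first estimates are $\max_l\epsilon_{t,i_l}$-accurate on $(\sum_lV_{t,i_l})\times\mathbb R^2$.
2. The second estimates are $\epsilon_t$-accurate on the span of any four or fewer of $h_0,\dots,h_t$.
3. $\rho(h_0)\ge\rho_0$.

For the first event, apply Lemma 1 with $\ell=\log(50t^2\prod_li_l^2/\eta)$. The dimension plus $\ell$ is at most $8\max_lp_{t,i_l}$. The failure probabilities sum to at most $(\pi^2/6)^4\eta/(50t^2)\le\eta/(6t^2)$.

For the second, condition also on folds 1–3. This fixes the injective map $T$ and all the proposals. Apply Lemma 1 with $L=3$ to the image under $T$ of each of the at most $(t+1)^4$ quadruples. Take $\ell=\log(6t^2(t+1)^4/\eta)$, so that $4+\ell\le9\log(et/\eta)$.

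For the third, apply Lemma 1 with $L=6$, $V=\{0\}$ and $\ell=\log(6t^2/\eta)$.

Thus $\mathbb P(G_t^c)\le\eta/(2t^2)$, and these probabilities sum to less than $\eta$. It remains to show that $G_t$ implies $\mathcal E_t\le\mathcal E_{t-1}$ and the oracle inequality at time $t$.

**Version 1.** With equal covariances,
$$\mathcal E=\tfrac12Q(\rho-\beta)+\tfrac12Q(\rho+\beta),\qquad\beta=\frac{\gamma-\frac12(m^1+m^2)(h)}{\|h\|_q}.$$
For $\rho\ge0$ this is minimized at $\beta=0$, and for $\rho<0$ it is at least $1/2$. Since $|Q''|\le1/4$, we also have $|\mathcal E-Q(\rho)|\le\beta^2/8$.

By part 3 of Lemma 2, $|\mathcal E_s-Q(\rho(f_s))|\le\epsilon_t^2$ for $s\in\{t-1,t\}$. If $f_t=f_{t-1}$, the classifier is unchanged. Otherwise part 1 gives
$$\mathcal E_t-\mathcal E_{t-1}\le-\varphi(R)A\epsilon_t^2+2\epsilon_t^2\le0.$$

For the oracle inequality, fix $i$ and work on $V_{t,i}\times\mathbb R^2$. Let $h^*$ satisfy $q(h^*,\cdot)=b$ there. The maximum of $\rho$ is $\rho^*=\|h^*\|_q\in[\rho_0,R]$, and $\mathcal E^\star(V_{t,i})=Q(\rho^*)$. With the first estimates,
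$$\hat q(h_{t,i}-h^*,\cdot)=(\hat b-b)-(\hat q-q)(h^*,\cdot).$$
Evaluating at $h_{t,i}-h^*$ gives $\|h_{t,i}-h^*\|_q\le2(1+R)\epsilon_{t,i}<\rho_0$. Hence $b(h_{t,i})>0$ and
$$\rho(h_{t,i})^2\ge2b(h_{t,i})-q(h_{t,i})=(\rho^*)^2-\|h_{t,i}-h^*\|_q^2.$$
It follows that $\rho(h_{t,i})\ge\rho^*-C\epsilon_{t,i}^2$.

Lemma 2 applies at every step of the proposal filter, so its parts 1 and 2 give $\rho(h_t)\ge\rho(h_{t,i})-C\epsilon_{t,i}^2$. For the persistent filter it gives $\rho(f_t)\ge\rho(h_t)-C\epsilon_t^2$. Since $Q$ is Lipschitz, $\mathcal E_t\le Q(\rho^*)+C\epsilon_{t,i}^2$.

**Version 2.** We have $q^j\ge q/K^2$ and $K^2c_*\le1/2$, and both $\varphi(y)$ and $y\varphi(y)$ are bounded. Hence accuracy at a level $\epsilon\le c_*$ implies
$$\sup_\gamma|\hat{\mathcal E}(h,\gamma)-\mathcal E(w(h),\gamma)|\le C_1\epsilon\tag{9}$$
for every nonzero $h$ in the subspace, with $C_1=C_1(K)$.

The proposal therefore has error at most $\mathcal E^\star(V_{t,i})+2C_1\epsilon_{t,i}+1/d$. The current vector is one of $h_0,\dots,h_{t-1}$, so (9) applies at level $\epsilon_t$ to both classifiers in the update. Adoption cannot increase the error, and rejection loses at most $4C_1\epsilon_t$. This completes the proof of (3).

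**Subsets.** A subset of size at most $k$ has index $i\le(et/k)^k$ and spans at most $2k$ dimensions. Since $\log(et)\le k\log(et/k)$, we get $p_{t,i}\le4k\log(et/k)+\log(1/\eta)$. This gives (4). ∎

### B.3 Proof of Corollary 1

Let $a_t=\mathbb E\mathcal E_t$. The error can rise at time $t+1$ only outside $G_{t+1}$, so $a_{t+1}-a_t\le1/(2d(t+1)^2)$. For large $d$,
$$a_t\le Q(\rho_0)+\epsilon_1^2+1/d\le1/2-c.$$
Consequently,
$$\mathbb E\mathcal E'_{t+1}-\mathbb E\mathcal E'_t=(1-\pi_{t+1})(a_{t+1}-a_t)-(\pi_t-\pi_{t+1})(\tfrac12-a_t)\le\frac{1/2-cC_2}{d(t+1)^2}.$$
Take $C_2=1/(2c)$ and $d_0\ge C_2$. The second claim follows by taking expectations in (4), since the failure event and the coin together cost $O(1/d)$. ∎

## C Derivation of Theorem 2

All constants in this section are absolute. We use the data-processing inequality in the form
$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2.\tag{10}$$

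### C.1 The hard instances

Fix orthonormal vectors $e_0,e_1$ and a number $\zeta>0$. For $u\perp e_0$, let the target classes be Gaussian with means $\pm(\mu e_0+\zeta u)$ and covariances
$$\Sigma^1=e_0e_0^\top+\sigma^2(I-e_0e_0^\top),\qquad\Sigma^2=I.$$
Take $(\mu,\sigma)=(1,1)$ if $\alpha=1$, and $(\mu,\sigma)=(1/10,2)$ if $\alpha=1/2$. Write $P_u$ for the law of the target sample and $\mathcal E_u$ for the error. Then
$$\mathrm{KL}(P_u\|P_{u'})\le2d\zeta^2\|u-u'\|^2.\tag{11}$$

Normalize a classifier $f=(w,\gamma)$ so that $\|w\|=1$. Write $w=xe_0+z$ with $z\perp e_0$, and set $\bar z(f)=z/\|z\|$, or $0$ if $z=0$. For a fixed unit vector $u\perp e_0$, call $f$ *good for $v$* if $\mathcal E_u(f)$ is at most $\Delta$ plus the infimum of $\mathcal E_u$ over classifiers with direction in $\operatorname{span}(e_0,v)$.

**Lemma 3.** *There is $\kappa\in(0,1/200]$ such that, if $\zeta\le\kappa$ and $\Delta\le\kappa\zeta^{2\alpha}$, then:*

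1. *every $f'$ that is good for $u$ satisfies $\|\bar z(f')-u\|<1/10$;*
2. *if $f'$ is good for $u$, $f$ is good for $e_1$, and $u^\top\bar z(f)\le\kappa$, then $\mathcal E_{-u}(f')>\mathcal E_{-u}(f)$.*

*Proof.* In both models the error is a decreasing, $0.4$-Lipschitz function of $\zeta u^\top z$. Hence
$$\mathcal E_{-u}(f)\le\mathcal E_u(f)+0.8\zeta(u^\top z)_+.\tag{12}$$

*Equal covariances.* Put $\delta=e_0+\zeta u$. We have $\mathcal E_u(f)\ge Q((w^\top\delta)_+)$, and $-Q'\ge1/20$ on $[0,2]$. If $f'$ is good for $u$, then $w'^\top\delta\ge\|\delta\|-20\Delta$, so
$$\big\|w'-\delta/\|\delta\|\big\|^2\le40\kappa\zeta^2.$$
For small $\kappa$ this gives part 1 and $u^\top w'\ge0.9\zeta$. Therefore $w'^\top(e_0-\zeta u)\le\|\delta\|-1.8\zeta^2\le1-\zeta^2$, and
$$\mathcal E_{-u}(f')\ge Q(1)+0.24\zeta^2.$$

If $f$ is good for $e_1$, then $\mathcal E_u(f)\le Q(1)+\Delta$. Thus
$$1-20\Delta\le w^\top\delta\le1-\|z\|^2/2+\zeta\|z\|,$$
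which forces $\|z\|\le3\zeta$. By (12), $\mathcal E_{-u}(f)\le Q(1)+4\kappa\zeta^2$. Part 2 follows.

*Unequal covariances.* Here $\mathcal E_u(f)=F(x,\gamma,\zeta u^\top z)$, where
$$F(x,\gamma,y)=\tfrac12Q\Big(\frac{x/10+y-\gamma}{\sqrt{4-3x^2}}\Big)+\tfrac12Q(x/10+y+\gamma).$$
Let $F_0=\inf_{x,\gamma}F(x,\gamma,0)\le F(0,1,0)<0.43$. We have $F(\pm1,\gamma,0)\ge Q(0.1)>0.46$, and $F(x,\gamma,0)\to1/2$ uniformly in $x$ as $|\gamma|\to\infty$. So
$$\mathcal K=\{(x,\gamma):|x|\le1,\ F(x,\gamma,0)\le0.44\}$$
is a compact subset of $(-1,1)\times\mathbb R$. Consequently there is $\kappa_1>0$ with $-\sqrt{1-x^2}\,\partial_yF\ge\kappa_1$ on $\mathcal K\times[-1,1]$.

A classifier that is good for $u$ or for $e_1$ has $\mathcal E_u\le F_0+\Delta$, because the comparator can choose the sign of its component $z$. Its pair $(x,\gamma)$ therefore lies in $\mathcal K$.

If $f'$ is good for $u$, replacing $z'$ by $\|z'\|u$ lowers its error by at least $\kappa_1\zeta(1-u^\top\bar z(f'))$. This gain is at most $\Delta$, so $u^\top\bar z(f')\ge1-\kappa/\kappa_1$. For small $\kappa$ we get part 1 and $\mathcal E_{-u}(f')\ge F_0+\kappa_1\zeta/2$. By (12), $\mathcal E_{-u}(f)\le F_0+2\kappa\zeta$. Part 2 follows when $\kappa<\kappa_1/4$. ∎

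### C.2 The price of stability

Let $\zeta^2=c_1\min\{1,\log(1/\eta)/d\}$ with $c_1$ small, and suppose $\Delta\le\kappa\zeta^{2\alpha}$.

Draw $u$ uniformly from the unit sphere of $e_0^\perp$. The two classes of task 2 are point masses at $e_0$ and $e_1$. Those of task 3 are point masses at $e_0$ and $u$. Later tasks are identically zero. Let $\mathbb P_+,\mathbb P_0,\mathbb P_-$ be the joint laws of $u$, the data and the outputs when the target sample has law $P_u,P_0,P_{-u}$ respectively. Denote the outputs at times 2 and 3 by $f$ and $f'$.

Under $\mathbb P_0$, $f$ is independent of $u$. The spherical cap bound gives
$$\mathbb P_0(u^\top\bar z(f)>\kappa)\le e^{-\kappa^2(d-1)/2}.$$
By (10) and (11), this event has $\mathbb P_+$-probability at most $0.1$ when $c_1$ is small and $d_0$ is large.

Under $\mathbb P_+$, with probability at least $0.8$, $f$ is good for $e_1$ and $f'$ is good for $u$. By Lemma 3, the event $E=\{\mathcal E_{-u}(f')>\mathcal E_{-u}(f)\}$ has $\mathbb P_+(E)\ge0.7$. Under $\mathbb P_-$ this event is forgetting, so $\mathbb P_-(E)\le\eta$. Now (10) and (11) give
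$$0.7\log(1/\eta)\le8c_1\log(1/\eta)+\log2.$$
This is false for $\eta\le1/4$ and $c_1<1/40$. Hence
$$\Delta\ge c\min\{1,\log(1/\eta)/d\}^\alpha.\tag{13}$$

### C.3 The price of learning the labels

Let $p=\min\{d,k\log(et/k)\}$. We show that $\Delta\ge c(p/d)^\alpha$. By (13), we may assume that $p$ exceeds a large constant.

Put $m=\lfloor(t-1)/k\rfloor$ and choose $k$ disjoint blocks of $m$ coordinates in $\mathbb R^{t-1}$. Consider the $(2m)^k$ unit vectors with one entry $\pm k^{-1/2}$ in each block and zeros elsewhere. At most
$$\sum_{l\le k/8}\binom kl(2m)^{k/8}\le2^{0.55k}(2m)^{k/8}\le(2m)^{3k/4}$$
of them differ from a given one in at most $k/8$ blocks. Greedy selection thus yields at least $(2m)^{k/4}$ vectors at pairwise distance at least $1/2$. Since $2m\ge\max\{2,t/k\}$, their number is at least $e^{p/12}$.

Keep a set $\Theta$ of $N=\lfloor e^{c_2p}\rfloor$ of them, with $c_2$ small. The lemma of Johnson & Lindenstrauss (1984) maps any $N+1$ points linearly into dimension $O(\log N)$ while preserving distances within factors $1\pm0.1$. Applying it to $\Theta\cup\{0\}$ gives a linear map $\Phi:\mathbb R^{t-1}\to e_0^\perp$. The unit vectors $u_\theta=\Phi\theta/\|\Phi\theta\|$ are at pairwise distance at least $0.45-0.2=1/4$.

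For $2\le s\le t$, let the classes of task $s$ be point masses at $e_0$ and at column $s-1$ of $\Phi$. Then each $\operatorname{span}(e_0,u_\theta)$ lies in the span of $k$ tasks. Let $\zeta^2=c_3p/d$, draw $\theta$ uniformly from $\Theta$, and draw the target sample from $P_{u_\theta}$.

Suppose $\Delta\le\kappa\zeta^{2\alpha}$. By part 1 of Lemma 3, the output at time $t$ identifies $\theta$ with probability at least $0.9$. If the target sample is drawn from $P_0$ instead, this probability is at most $1/N$. By (10) and (11),
$$0.9\log N\le2c_3p+\log2,$$
which is false for small $c_3$ and large $p$. Thus $\Delta\ge c(p/d)^\alpha$. Together with (13), this proves Theorem 2. ∎

## D Derivation of Proposition 1

**Assumptions.** The scalar $Y$ is sub-Gaussian, so by symmetrization its 1-Lipschitz functions are uniformly sub-Gaussian about their means. Applying Gaussian concentration to $g$ and then this fact to $Y$ gives Assumption 1. In both instances $Y$ has first four moments $0,1,0,3$. In particular the covariances equal $I$, and Assumption 2 holds.

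**The instances are indistinguishable.** The mean and covariance of a class in a fold of size $N$ are functions of
$$\sum_lY_l,\qquad\sum_lY_l^2,\qquad\sum_lg_l,\qquad\sum_lY_lg_l,\qquad\sum_lg_lg_l^\top.$$
By rotation invariance in $\mathbb R^N$, the conditional law of the last three given $(Y_l)$ depends only on the first two.

We use Prokhorov's central limit theorem in total variation (Bhattacharya & Ranga Rao, 1976, §19). It states that standardized sums of i.i.d. vectors with finite third moments and nonsingular covariance converge to the Gaussian law in total variation, provided some convolution power has a nonzero absolutely continuous component.

The vector $(Y,Y^2)$ has the same mean and nonsingular covariance in both instances. The sum of two copies has an absolutely continuous component, coming from the Gaussian part of $Y$. The total variation distance between the learner's inputs in the two instances therefore tends to zero.

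**The output is determined.** Normalize $w$ and put $x=w^\top e_1$. On the Gaussian instance the error is
$$\tfrac12Q(1.7x-\gamma)+\tfrac12Q(1.7x+\gamma).$$
The empirical means equal $\pm1.7e_1$ and $\pm100e_1$ plus noise vectors that are asymptotically orthonormal and orthogonal to $e_1$. By Cauchy–Schwarz, the largest $x$ available at time $t$ converges in probability to $(1+\sigma_t^2)^{-1/2}$, where
$$\sigma_1^{-2}=2\cdot1.7^2,\qquad\sigma_2^{-2}=2(1.7^2+100^2).$$
This limit is attained by labels proportional to $(1.7,-1.7)$ at $t=1$ and to $(1.7,-1.7,100,-100)$ at $t=2$, which are the oracle labels.

The hypothesis on the learner forces $x\to(1+\sigma_t^2)^{-1/2}$ and $\gamma\to0$ in probability. By indistinguishability, the same limits hold on the non-Gaussian instance.

**The true error.** On that instance the true error is continuous in $(x,\gamma)$ for $|x|<1$. It therefore converges in probability to
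$$\frac12Q\Big(\frac{1.7}{\sqrt{1+\sigma_t^2}}\Big)+\frac13Q\Big(\frac{1.7}{\sigma_t}\Big)+\frac1{12}Q\Big(\frac{1.7+\sqrt3}{\sigma_t}\Big)+\frac1{12}Q\Big(\frac{1.7-\sqrt3}{\sigma_t}\Big).$$
This equals $0.073\ldots$ for $t=1$ and $0.105\ldots$ for $t=2$. ∎
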